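# The First Phase of Best Order Score Search with $R$ Random Restarts Has Large-Sample Approximation Ratio $\Theta(m/\log R)$ at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Best order score search (BOSS) and its time series version TS-BOSS learn a causal graph by moving one variable at a time within a permutation. Their consistency proofs need a second phase, which is usually omitted. We determine how far the first phase can be from the truth for linear Gaussian models in the large sample limit, under the published scanning and tie-breaking rules and a generic faithfulness condition. Consider $m$ variables whose contemporaneous moral graph has treewidth at most a fixed $w\ge2$. For $3\le R\le e^{m/\ln m}$, the best of $R$ randomly started runs exceeds the true graph in size by a factor $\Theta(m/\log R)$ in the worst case. Drawing $R$ random permutations without any search achieves the same ratio. We also construct an autocorrelated time series of degree at most 12 that has a local optimum with $\Omega(m^2)$ edges.

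## 1 Introduction

Many methods for learning causal structure from observational data maximize a score over directed acyclic graphs (DAGs). Permutation-based methods search over orders of the variables instead. Each order induces a minimal DAG that fits the distribution (Verma and Pearl, 1990), and under faithfulness the sparsest of these DAGs is Markov equivalent to the truth (Raskutti and Uhler, 2018). Best order score search (BOSS; Andrews et al., 2023) repeatedly moves one variable to its best position and is highly accurate on benchmarks.

Castillo Mansilla and Ninad (2026) adapt BOSS to stationary time series. Their algorithm, TS-BOSS, keeps the lagged variables at the front and permutes the others. They prove that this first phase returns a subgraph-minimal graph (their Lemma 6), and that a second phase, TS-BES, then recovers the true equivalence class (their Lemma 7). They interpret Lemma 6 as saying that the first phase finds the sparsest Markovian graph and has no dense local optima. Their simulations use the first phase alone.

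We show that this interpretation fails, and we find the guarantee that replaces it. Our results concern linear Gaussian models in the large sample limit, with the search rules as published. We construct autocorrelated models with $m$ variables, maximum lag $\tau$, contemporaneous treewidth two and $O(m(\tau+1))$ edges. For $1\le L\le\gamma m$, where $\gamma$ is a constant, one such model makes a randomly started run return $\Omega(m^2(\tau+1)/L)$ false edges with probability at least $1-e^{-L}$. This trade-off is optimal at bounded treewidth for $L\le m/\ln m$, because a random permutation already matches it. In the worst case, therefore, the search improves on blind sampling by at most a constant factor.

The lower bound also holds for static BOSS at maximum degree $O(\log\log m)$. From a worst-case start, dense local optima occur in autocorrelated models of constant degree. The second phase repairs these errors, but its first step can face exponentially many neighbors.

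Section 2 reviews related work and Section 3 fixes the setting. Section 4 describes the construction, Section 5 states the results, and Section 6 discusses their limits.

## 2 Related work

Greedy equivalence search is consistent under faithfulness (Chickering, 2002). So are the permutation searches of Solus et al. (2021) and Lam et al. (2022) when their search depth is unbounded. BOSS originates in Ramsey (2021). Andrews et al. (2023) obtain its consistency from a final backward equivalence search (BES), which they omit in their experiments. Wienöbst et al. (2026) omit it too.

The possibility that single-variable moves stall is implicit in these works, and we do not claim it as new. We are not aware of an earlier bound on the size or probability of the resulting error. Wienöbst et al. observe that BOSS fails on long paths in finite samples because weak dependences go undetected. They also find in simulations that random restarts help less than iterated local search. Our lower bound holds when every dependence is detected.

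Two known obstacles are of a different kind. The local optima of equivalence search studied by Nielsen et al. (2003) arise without faithfulness. The lower bound of Franquesa Monés et al. (2026) on independence tests is exponential in the size of the largest undirected clique, which is at most three in our main example.

We read induced graphs through paths of later vertices, as in the theory of vertex elimination (Rose et al., 1976). Our upper bound is a randomized form of nested dissection (George, 1973). The use of autocorrelation to orient contemporaneous edges, which underlies Proposition 7, is familiar from Runge (2020).

## 3 Permutation Search for Time Series

### 3.1 Preliminaries and Problem Setup

A *model* is a stable linear Gaussian time series structural causal model. It has $m$ variables, independent nondegenerate noises, acyclic contemporaneous effects and maximum lag $\tau\ge0$. The case $\tau=0$ is the static setting of BOSS.

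Let $V$ be the contemporaneous slice and $\Lambda$ the set of lagged nodes in the window. Let $G$ be the DAG on $\Lambda\cup V$ formed by the edges into $V$. By stationarity, $G$ determines the full time series graph. We write $|G|$ for its number of edges.

The *treewidth* of the model is that of $M$, the moral graph of the DAG induced on $V$. A lagged parent is *private* if it has exactly one child in $G$.

A permutation $\pi$ of $V$ induces a DAG $G^\pi$ as follows. If $P$ is the set of predecessors of $v$, then $u\in\Lambda\cup P$ belongs to the parent set $\mathrm{Pa}_\pi(v)$ unless
$$u\perp\!\!\!\perp v\mid(\Lambda\cup P)\setminus\{u\}.\tag{1}$$
This is the permutation-induced window graph of Castillo Mansilla and Ninad, with time-shifted copies of edges counted once. An edge of $G^\pi$ is *false* if its endpoints are not adjacent in $G$.

**Assumption 1 (Faithfulness of the slice).** *Each statement of the form (1) holds if and only if the corresponding d-separation holds in $G$.*

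This is the part of time series faithfulness on which the graphs $G^\pi$ depend. Statement (1) says that a coefficient in the regression of $v$ on $\Lambda\cup P$ vanishes. That coefficient would be the same if the lagged nodes were independent. The static genericity theorem (Spirtes et al., 2000, Theorem 3.2) therefore gives Assumption 1 for every $G$ and almost all stable parameters.

For $\tau=0$, Assumption 1 is ordinary faithfulness. For $\tau\ge1$, we neither need nor claim faithfulness for other conditioning sets.

**Assumption 2 (Large-sample score).** *The grow–shrink procedure maps each $\pi$ to $G^\pi$. Of two induced graphs with different numbers of edges, the sparser has the higher score. Reversing a covered edge does not change the score.*

An edge $u\to v$ is *covered* if $u$ and $v$ have the same parents apart from $u$ itself (Chickering, 1995). For a fixed model and independent windows, the Gaussian BIC satisfies Assumption 2 with probability tending to one (Haughton, 1988; Andrews et al., 2023).

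### 3.2 Single versus Multiple Runs

The first phase is a sequence of *turns*. On its turn, a variable stays in place unless another position has a strictly higher score. In that case it moves to the earliest position of highest score. The phase ends when no variable can move, that is, at a *local optimum*.

TS-BOSS gives turns in column order and returns to the first column after each move. BOSS makes sweeps through the current permutation.

A *random run* shuffles the columns uniformly and starts from the column order. In both algorithms, the variables then take their first turns in the order of the initial permutation. This is the only property of the scanning rule that we use. All probabilities below refer to the shuffle.

## 4 Traps

### 4.1 Overview

Suppose two hub variables drive many variables $f$, and each $f$ has a child $c$. The $f$'s that precede both hubs are mutually dependent, so they form a clique in $G^\pi$.

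Now suppose the hubs are adjacent in $\pi$. Moving one hub earlier gains nothing, because the other still confounds the $f$'s. Moving an $f$ later fails too, because its child takes its place in the clique.

A random permutation makes the hubs adjacent with probability only $O(1/m)$. The main step of our proof shows that the search itself brings them together with constant probability, and that no later move separates them.

### 4.2 Construction

**Definition 1 (Trap).** *A trap is a graph built from a rooted tree of disjoint nonempty sets of variables, called bags, as follows.*

1. *Each bag is a complete DAG. Each of its variables is a parent of every variable in each child bag. There are no other contemporaneous edges.*
2. *The root bag has two variables, called the roots.*
3. *Each leaf is a singleton $\{c\}$ and is the only child of a singleton bag $\{f\}$. We call $(f,c)$ a pair. The remaining non-root bags are called inner.*
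4. *Every lagged parent of a trap variable is a parent of both roots. The set of these lagged nodes is $\Lambda_0$.*

A *branch* consists of the variables in a child bag of the root bag and in all bags below it. Let $s\ge2$ be the largest size of a branch and $n$ the number of pairs. We use two families.

- **Stars.** There are no inner bags, so $s=2$. Each variable depends on its own lags $1,\dots,\tau$, and the roots depend on all these lags.
- **Trees.** Here $\tau=0$ and there are 1280 branches. Each is a complete binary tree of inner bags with $h$ levels. Every inner bag has $k=\lceil20+10\ln h\rceil$ variables, and $k$ pairs hang from each bottom inner bag.

## 5 Theoretical Results

Assumptions 1 and 2 and the rules of Section 3.2 are in force throughout. The proofs are in Appendix A.

**Theorem 2 (Lower bound for random runs).** *There is an absolute constant $\gamma>0$ with the following property. For all $\tau\ge0$ and $1\le L\le\gamma m$, there is a model with $m$ variables on which a random run returns at least*
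$$\gamma\,m^2(\tau+1)/L$$
*false edges with probability at least $1-e^{-L}$. The model can be chosen in either of two ways.*

*(a) It has treewidth two and $|G|\le3m(\tau+1)$, and every variable depends on its own lags $1,\dots,\tau$.*

*(b) If $\tau=0$, it has maximum degree $O(\log\log m)$.*

For constant $L$, the output contains a constant fraction of all possible edges. For $L=\gamma m$, finding the true equivalence class takes exponentially many runs. The next theorem shows that part (a) cannot be improved for $L\le m/\ln m$.

**Theorem 3 (Upper bound without search).** *Consider a model with $m\ge3$ variables and treewidth at most $w$, and let $1\le L\le m/\ln m$. With probability at least $e^{-L}$, a uniformly random permutation satisfies*
$$|G^\pi|\le100(w+1)^2\,m\,(m+|G|)/L.$$

Define the *ratio* of $R$ independent random runs as the median of $\min|G^\pi|/(m+|G|)$, where the minimum is over their outputs.

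**Corollary 4 (The worst-case ratio).** *Fix $w\ge2$. Let $\tau\ge0$, let $m$ be sufficiently large, and let $3\le R\le e^{m/\ln m}$. The largest ratio over models of treewidth at most $w$ is $\Theta(m/\ln R)$, with constants depending only on $w$. The same holds if each run returns its initial permutation.*

The roots of a star have high degree. If the starting permutation may be chosen, constant degree suffices even when every variable is autocorrelated.

**Theorem 5 (Dense local optima at bounded degree).** *For $m=3n\ge9$ there is a model with $\tau=1$ such that:*

- *every variable depends on its own lag;*
- *the full time series graph has maximum degree at most 12;*
- *some local optimum has at least $2m^2/9$ edges.*

The second phase makes TS-BOSS consistent. However, an implementation that scores every neighboring equivalence class can take exponential time.

**Proposition 6 (The neighborhood of the second phase).** *Consider a star with $\tau\ge1$ and $n$ pairs, where $n$ is sufficiently large. With probability at least $0.16$, a random run ends in a class from which at least $2^{n/100-2}$ distinct classes are reachable by one edge deletion.*

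Our autocorrelated examples contain lagged edges between different variables. Such edges are necessary.

**Proposition 7 (Private lags remove local optima).** *If every variable has a private lagged parent, the first phase returns $G$ from every initial permutation.*

## 6 Conclusion and Outlook

Lemmas 6 and 7 of Castillo Mansilla and Ninad are not contradicted by our results. What fails is the step from subgraph minimality to sparsity. At bounded treewidth, polynomially many random restarts improve the trivial ratio $O(m)$ by only a logarithmic factor in the worst case.

These are worst-case statements in the large sample limit for each fixed model. They do not say how many samples are needed before the traps appear. Theorem 2 uses the published scanning rule and exact ties between equivalent graphs. It does not cover the data-driven initial order or the iterated local search of Wienöbst et al. (2026). It remains open whether random runs can return $\Omega(m^2)$ edges with constant probability on autocorrelated models of constant degree.

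## Appendix A. Proofs

### A.1 Induced graphs

Let $v$ have predecessors $P$. Take the subgraph of $G$ on $\Lambda\cup P\cup\{v\}$ and all their ancestors, and moralize it. Let $K(v)$ be the component of $v$ after $\Lambda\cup P$ is deleted. Since d-separation is separation in this moral graph (Lauritzen et al., 1990), Assumption 1 gives
$$\mathrm{Pa}_\pi(v)=\{u\in\Lambda\cup P:\ u\text{ is adjacent to }K(v)\text{ in the moral graph}\}.\tag{2}$$
In particular, nodes adjacent in $G$ are adjacent in every $G^\pi$.

A permutation *strictly dominates* another if its graph has fewer edges. It *dominates* the other if it strictly dominates it or if the two graphs agree up to covered edge reversals. Domination is transitive. We use the same words for the positions available to a variable on its turn.

By Assumption 2, a variable never moves to a strictly dominated position. Nor does it move to a position dominated by an earlier one or by its current one. Moves never increase the number of edges.

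**Lemma 8 (Sinks).** *Let $c\in V$ have no children in $G$.*

*(i) All positions of $c$ after its last parent give the same graph. If $c$ has a private lagged parent, these positions strictly dominate all others.*

*(ii) Suppose that $f$ is the only parent of $c$ that follows $c$, and that $\mathrm{Pa}_\pi(f)\not\subseteq\mathrm{Pa}_G(c)\cup\{c\}$. Then moving $f$ directly before $c$ reduces the number of edges.*

*Proof.* (i) Suppose $c$ follows its parents. By (2), it receives its true parents, and every other variable receives the parents it would have in $G-c$. For any other position of $c$, all these adjacencies remain. If a parent $f$ follows $c$, a private lagged parent of $c$ also becomes a parent of $f$.

(ii) Write $\pi=(P,c,A,f,\dots)$ and $\pi'=(P,f,c,A,\dots)$. The component of $f$ under $\pi'$ lies in the component of $c$ under $\pi$. Hence $\mathrm{Pa}_{\pi'}(f)\subseteq\mathrm{Pa}_\pi(c)$.

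For $a\in A$, the moral graph is the same under both permutations and $K(a)$ can only shrink. So $f$ is the only parent that $a$ can gain. If $a$ gains $f$, then $f\in K(a)$ under $\pi$, so $c\in\mathrm{Pa}_\pi(a)$. But $c\notin\mathrm{Pa}_{\pi'}(a)$, because all neighbors of $c$ are deleted. Thus the number of parents of $a$ does not increase.

Finally, $\mathrm{Pa}_{\pi'}(c)=\mathrm{Pa}_G(c)$, while $\mathrm{Pa}_\pi(f)$ strictly contains $(\mathrm{Pa}_G(c)\setminus\{f\})\cup\{c\}$. ∎

### A.2 The search inside a trap

Let a trap be a connected component of $G$. By (2), its parent sets depend only on the relative order of its own variables, and that order affects no other parent set. We therefore omit all other variables from the permutation.

Let $Q$ be a set of non-root variables. A bag is *closed* if it is contained in $Q$. A non-root variable is *free* if no bag strictly above its own is closed. Let $B(Q)$ be the set of free variables in $Q$. Three facts follow from the definition.

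- Adding a non-free variable to $Q$ does not change $B(Q)$.
- Adding a free variable $v$ changes $B(Q)$ only within the branch of $v$. Moreover, $v\in B(Q\cup\{v\})\subseteq B(Q)\cup\{v\}$.
- $B(Q)$ meets every branch that $Q$ meets, since a highest member of $Q$ in a branch is free.

**Lemma 9 (Parents in a trap).** *Let $Q$ be the set of non-root predecessors of $v$, and let $Y$ be the set of roots that precede $v$.*

*(a) If $v$ is a root, or if $v$ is free and $|Y|\le1$, then $\mathrm{Pa}_\pi(v)=\Lambda_0\cup Y\cup B(Q)$.*

*(b) If $v$ is free and $|Y|=2$, each parent of $v$ lies in $\Lambda_0$, in $Y$, or in the part of $B(Q)$ within the branch of $v$.*

*(c) If $v$ lies below a closed bag $D$, its parents depend only on which variables below $D$ precede it.*

*Proof.* The contemporaneous parents of any variable are pairwise adjacent. Hence the moral graph joins two contemporaneous variables only if their bags are equal or neighboring.

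Every contemporaneous neighbor of a root, or of a free variable outside $Q$, is free or a root. In cases (a) and (b), it follows that $\mathrm{Pa}_\pi(v)\subseteq\Lambda_0\cup Y\cup B(Q)$. If both roots are deleted, $K(v)$ stays within one branch, which proves (b).

In case (a), $K(v)$ contains a root $z$. Either $z=v$, or we take a root $z\notin Y$ and join it to $v$ through one variable outside $Q$ from each intermediate bag. These variables are ancestors of $v$, so they belong to the moral graph. Each $u\in B(Q)$ is joined to $z$ in the same way, through ancestors of $u$. All of $\Lambda_0\cup Y$ is adjacent to $z$. This proves (a).

In case (c), $K(v)$ lies below $D$. Whether a variable below $D$ belongs to the moral graph depends only on that variable and its descendants, all of which lie below $D$. ∎

**Lemma 10 (Exchanges).** *Consider two variables that are adjacent in the permutation. Let $Q$ be the set of non-root variables before both, and let freeness refer to $Q$.*

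1. *Suppose one of them is a non-root variable that is not free. Suppose the other is a root, or is free and preceded by at most one root. Then exchanging them does not change the graph.*
2. *Suppose they are a free variable $v$ and a root $z$, and the other root comes later. Then the order $(v,z)$ dominates $(z,v)$. It does so strictly if $B(Q)\not\subseteq B(Q\cup\{v\})$.*
3. *Suppose they are the two roots and $|B(Q)|\ge5s$. Then the permutation dominates every permutation obtained by moving one root.*

*Proof.* Part 1 follows from Lemma 9(a) and (c).

For part 2, whichever variable comes first has parents $\Lambda_0\cup B(Q)$. The second has parents $\Lambda_0\cup B(Q)\cup\{z\}$ in the order $(z,v)$, and $\Lambda_0\cup B(Q\cup\{v\})$ in the order $(v,z)$. If $B(Q\cup\{v\})=B(Q)\cup\{v\}$, the graphs differ by a covered edge reversal. Otherwise $(v,z)$ has fewer edges.

For part 3, exchanging the roots reverses a covered edge by Lemma 9(a). Moves to earlier positions are then handled by parts 1 and 2. It remains to move the second root $z$ behind a sequence $A$.

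Put $b=|B(Q)|$. Let $a_1,\dots,a_j$ be the elements of $A$ that are free with respect to their own non-root predecessors. The other elements of $A$ keep their parents and do not change $B$. If $j=0$, the graph is unchanged.

Let $j\ge1$. By Lemma 9(a) and (b), each $a_i$ loses at most the parent $z$. It gains every element of its current set $B$ outside its own branch. There is at least one such element, because $Q$ meets two branches. There are at least $b-s$ of them for $a_1$, and at least $b-2s$ for $a_2$.

The root $z$ loses at most $s$ parents if $j=1$, and at most $b$ in any case. The number of edges therefore increases by at least $b-2s-1$ if $j=1$, and by at least $b-3s-2$ if $j\ge2$. Both quantities are positive. ∎

Fix $N\ge5s$ pairs and call them *marked*. A permutation is *locked* if:

- the roots are adjacent;
- both variables of every marked pair precede the roots;
- every inner bag above a marked pair has at least two variables after the roots.

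In a locked permutation, each marked $f$ is free with respect to every set of variables before the roots. By Lemma 9(a), the marked $f$'s form a clique, and each has all of $\Lambda_0$ as parents.

**Lemma 11 (Persistence).** *A locked permutation remains locked after any turn.*

*Proof.* We check each way in which a move could violate the definition.

A root does not move, by Lemma 10(3).

No variable moves between the roots. By Lemma 10(1) and (2), that position is dominated by the earlier position directly before both roots.

A marked $c$ never moves later than the position directly after its $f$, by Lemma 8(i). It therefore stays before the roots.

Suppose a marked $f$ is placed after the roots, and hence after its $c$. Take a directed path from a root to $f$. The last variable on this path that precedes $f$ in the permutation belongs to $\mathrm{Pa}_\pi(f)$ by (2). It lies outside $\mathrm{Pa}_G(c)\cup\{c\}$. By Lemma 8(ii), this position of $f$ is strictly dominated.

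Finally, let $v$ follow the roots and belong to an inner bag above a marked pair. Compare a position before the roots with the position directly after them. Another member of its bag stays after the roots, so placing $v$ early closes no bag before the roots. Also, $v$ is free there. By Lemma 9, the two graphs differ only in edges that join $v$ to lagged nodes, to roots, or to variables before the roots.

The early position gives at least $|\Lambda_0|+2+N$ such edges, since $v$ is adjacent to every marked $f$. The position directly after the roots gives at most $|\Lambda_0|+2+s$. So the early position is strictly dominated. ∎

In the initial permutation, let $x$ be the earlier root and $x'$ the later one. Call a pair *exposed* if both its variables lie between $x$ and $x'$ and every inner bag above it has at least two variables after $x'$.

**Lemma 12 (Entry).** *Suppose there are at least $5s$ exposed pairs. Suppose also that the variable directly before $x'$ is the parent $f^*$ in an exposed pair $(f^*,c^*)$. Then the permutation is locked after the first turn of $x$, with the exposed pairs marked.*

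*Proof.* Before the first turn of $x$, only variables that initially precede $x$ can move. All other variables keep their relative order. In particular, every exposed $f$ stays free with respect to the variables before $x'$.

We first show that no variable $v$ moves between $f^*$ and $x'$ during this period. Let $Q$ be the set of non-root variables other than $v$, up to and including $f^*$.

Suppose $v$ is not free with respect to $Q$. Since $v\ne c^*$, it is not free with respect to $Q\setminus\{f^*\}$ either. By Lemma 10(1), the earlier position directly before $f^*$ gives the same graph.

Suppose $v$ is free, and compare the orders $(v,x')$ and $(x',v)$. The first variable has the same parents in both. The second has at least $|\Lambda_0|+1+5s$ parents in $(v,x')$, and at most $|\Lambda_0|+2+s$ in $(x',v)$. So the position before $x'$ is strictly dominated.

Thus $f^*$ is still directly before $x'$ when $x$ takes its first turn. Slide $x$ from any earlier position to the position between $f^*$ and $x'$. By Lemma 10(1) and (2), each step gives a dominating permutation. The last step is strict, because placing $f^*$ removes $c^*$ from $B$.

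By Lemma 10(3), the position reached also dominates all later positions. Hence $x$ moves there, and the resulting permutation is locked. ∎

### A.3 Proof of Theorem 2

Take a tree, or a star with $n\ge640$. In a tree, $n=1280k2^{h-1}$ and $s<4k2^{h-1}$. In both families, therefore, $5s\le n/64$ and the trap has at most $5n$ variables.

For trees we also have
$$hk(3/4)^{k-1}\le1/2.$$
Indeed $h\le e^{(k-20)/10}$. The function $k(3/4)^{k-1}e^{(k-20)/10}$ is below $0.09$ at $k=20$ and decreases from there.

Generate the shuffle by giving the variables independent uniform times in $[0,1]$. With probability $1/8$, one root lies in $(0,\frac14)$ and the other in $(\frac12,\frac34)$. Condition on this event.

A given pair lies in $(\frac14,\frac12)$ with probability $1/16$. An inner bag has fewer than two variables in $(\frac34,1)$ with probability at most $k(3/4)^{k-1}$. So each pair is exposed with probability at least $1/32$. The number $N$ of exposed pairs is at most $n$, so $N\ge n/64$ with conditional probability at least $1/64$.

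The sets of variables before, between and after the roots determine the exposed pairs. Given these sets, the variable directly before $x'$ is uniform on the middle set. It is the parent in an exposed pair with probability at least $N/(5n)$.

Therefore Lemma 12 applies, with $N\ge n/64$, with probability at least
$$p_0=\frac1{8\cdot64\cdot320}.$$
In that case the output is locked by Lemma 11. Since $|\Lambda_0|\ge2N\tau$, the number of false edges is at least
$$\binom N2+N(|\Lambda_0|-\tau)\ge\frac{N^2(\tau+1)}4.$$

Now let $r=\lceil8L/p_0\rceil$. Take $r$ disjoint copies of the largest trap in the chosen family with at most $m/r$ variables. Let each leftover variable depend only on its own lags. If $\gamma$ is small enough, such a trap exists. It has $n=\Theta(m/r)$, because consecutive sizes in each family differ by a bounded factor.

The event above depends only on the initial order within a copy, so the events for different copies are independent. By the Chernoff bound, at least $p_0r/2$ of them occur, except with probability at most $e^{-p_0r/8}\le e^{-L}$. The output then has
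$$\Omega\big(rn^2(\tau+1)\big)=\Omega\big(m^2(\tau+1)/L\big)$$
false edges.

A star has treewidth two, $2n+2$ variables and $3n+1+(6n+4)\tau$ edges, which gives (a). A tree has maximum degree $O(k)=O(\log\log m)$, which gives (b). ∎

### A.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Put $\kappa=w+1$. Give each $v\in V$ the weight one plus its number of lagged neighbors in the moral graph of $G$. A variable and its contemporaneous parents form a clique of $M$, so they number at most $\kappa$. The total weight $W$ therefore satisfies $m\le W\le\kappa(m+|G|)$.

By (2), every permutation has $|G^\pi|\le mW$. This proves the theorem when $L<10\kappa$. Otherwise, let $J\ge1$ be the largest integer with $5\kappa2^J\le L$.

A vertex-weighted graph of treewidth at most $w$ has a set of at most $\kappa$ vertices whose removal leaves components of at most half the total weight (Cygan et al., 2015, Lemma 7.19). For $j=1,\dots,J$, remove such a set from every remaining component of $M$ whose weight exceeds $W2^{-j}$. Let $S_j$ be the set of vertices removed at step $j$.

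Then $|S_j|\le\kappa2^j$. After step $j$, each component has weight at most $W2^{-j}$. It also has at most $\kappa j$ neighbors in $M$, because it touches at most one separator from each step.

Give the variables independent uniform times. Let $I_1=[0,4^{1-J}]$, and let $I_j=(4^{j-1-J},4^{j-J}]$ for $2\le j\le J$. Let $E$ be the event that, for each $j$, every vertex of $S_j$ has its time in $I_j$. Then
$$-\ln\Pr(E)\le\kappa\sum_{j=1}^J2^j\left(\ln\tfrac43+(J-j)\ln4\right)\le4\kappa2^J.$$

On $E$, a variable $v$ with time in $I_j$ follows all of $S_1,\dots,S_{j-1}$. So $K(v)$ lies in a component left after step $j-1$, and $v$ has at most $W2^{1-j}+\kappa J$ parents. Hence
$$\mathbb E\big[\,|G^\pi|\;\big|\;E\,\big]\le\sum_{j=1}^J\left(m4^{j-J}+\kappa2^j\right)W2^{1-j}+m\kappa J\le4mW2^{-J}+3\kappa WJ.$$

We have $2^{-J}\le10\kappa/L$ and $J\le2\ln m\le2m/L$. The conditional expectation is therefore at most $46\kappa mW/L$. By Markov's inequality, $|G^\pi|\le92\kappa mW/L$ with probability at least $\frac12e^{-4\kappa2^J}\ge e^{-L}$. ∎

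*Proof of Corollary 4.* Apply Theorem 2(a) with $L=\ln(4R)$. With probability at least $3/4$, all $R$ outputs have $\Omega(m^2(\tau+1)/\ln R)$ edges, while $m+|G|\le4m(\tau+1)$.

Next apply Theorem 3 with $L=\ln R$. With probability at least $1-1/e$, one of the $R$ initial permutations satisfies its bound. An output never has more edges than its initial permutation, so both bounds hold with and without search. ∎

### A.5 Proof of Theorem 5

For $1\le i\le n$, let $T_i=\{y_i,x_i\}$ with $y_i\to x_i$. Both variables of $T_i$ are parents of both variables of $T_{i+1}$, for $i<n$, and of a further variable $c_i$.

Each $c_i$ depends on its own lag, which is private. Both lags of $T_i$ are parents of both variables of $T_i$. The lags of $T_{n-1}$ and $T_n$ are also parents of both variables of $T_1$. Counting incoming and outgoing edges, the maximum degree is 12.

Let $\Lambda_i$ be the set of lagged parents of $T_1\cup\dots\cup T_i$. Then $|\Lambda_i|\ge2i$ and $|\Lambda_{i+1}\setminus\Lambda_i|\le2$, and $\Lambda_{n-2}=\Lambda_{n-1}=\Lambda_n$. Put $T_{n+1}=\emptyset$ and $\Lambda_{n+1}=\Lambda_n$. Consider
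$$\pi=(y_n,x_n,c_n,\ y_{n-1},x_{n-1},c_{n-1},\ \dots,\ y_1,x_1,c_1).$$
By (2), $y_i$ has parents $\Lambda_{i+1}\cup T_{i+1}$, and $x_i$ has these and $y_i$. Thus $|G^\pi|\ge\sum_i4i\ge2m^2/9$.

No $c_i$ can move, by Lemma 8(i). Now let $T_i=\{v,v'\}$. Exchanging $v$ and $v'$ reverses a covered edge. Any position of $v$ after $c_i$ is strictly dominated by Lemma 8(ii), since the lag of $v$ is not a parent of $c_i$.

It remains to consider positions of $v$ before $v'$. If $v$ still follows all of $T_{i+1}$, the graph is the same as when $v$ is directly before $v'$. So suppose $i<n$ and $v$ precedes $x_{i+1}$.

Apart from each other, $v$ and $v'$ have the same parents and children, and $v'$ still follows $T_{i+1}$. By (2), only edges at $v$ change. The variable $v$ stays adjacent to $T_{i+1}$ and keeps the parents $\Lambda_i$. There are three cases.

- **$i=n-1$.** The variables $v,y_n,x_n$ form a complete DAG whose other parents are exactly $\Lambda_n$. The graph changes only by covered edge reversals.
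- **$i\le n-2$ and $v$ is not first.** Then $y_n$ precedes $v$, so $x_{i+1}\in K(v)$. Hence $v$ keeps $\Lambda_{i+1}$ and becomes adjacent to both variables of $T_{i+2}$. The number of edges increases.
- **$i\le n-2$ and $v$ is first.** Then $v$ becomes a parent of all of $T_{i+2},\dots,T_n$, which adds $2(n-i-1)$ edges. It loses $|\Lambda_{i+1}\setminus\Lambda_i|$ edges. This loss is zero for $i=n-2$ and at most two otherwise, so the number of edges increases.

Hence $\pi$ is a local optimum. ∎

### A.6 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Use uniform times as in Appendix A.3. The distance $\ell$ between the times of the two roots has density $2(1-\ell)$. Given $\ell$, the law of large numbers gives $N/n\to\ell^2$, and the number of variables between the roots is $(2\ell+o(1))n$.

The probability that Lemma 12 applies with $N\ge n/100$ therefore tends to
$$\int_{0.1}^1\frac\ell2\cdot2(1-\ell)\,d\ell=0.162.$$
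In that event the output is locked.

At a local optimum, every $f$ precedes its $c$. This follows from Lemma 8(ii), since the lag of $f$ is not a parent of $c$. Let $F$ be the set of $f$'s before the roots, so $|F|\ge N$. By Lemma 9(a), $F$ is a complete DAG whose other parents are exactly $\Lambda_0$. Covered edge reversals can therefore put $F$ in any order.

Fix distinct $f,f'\in F$. For each $H\subseteq F\setminus\{f,f'\}$, put $H$ first, then $f$ and $f'$, and then the rest of $F$. Delete the edge $f\to f'$. For $u\in F\setminus\{f,f'\}$, the result contains the v-structure $f\to u\leftarrow f'$ exactly when $u\notin H$. These $2^{|F|-2}$ graphs therefore lie in distinct equivalence classes. ∎

*Proof of Proposition 7.* Suppose $\pi$ is not a topological order of $G$. Choose a variable $v$ that is preceded by one of its descendants, such that no proper ancestor of $v$ in $V$ has this property. Let $d$ be the earliest descendant of $v$. All proper ancestors of $v$ precede $d$. Move $v$ directly before $d$.

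Let $u$ be a variable that $v$ passes. The moral graph for $u$ is unchanged, because it contains $d$ and hence $v$. So $v$ is the only parent that $u$ can gain.

If $u$ gains $v$, then $v\in K(u)$ before the move. The private lagged parent $Z$ of $v$ was then a parent of $u$. After the move, all moral neighbors of $Z$, namely $v$ and its other parents, are deleted. So $u$ loses $Z$, and its number of parents does not increase.

After the move, $v$ has exactly its true parents. Before the move it had these and one more: the first variable on a directed path from $v$ to $d$ that preceded $v$ in $\pi$. The move therefore reduces the number of edges.

It follows that every local optimum is a topological order. For such an order, (2) gives $G^\pi=G$. ∎
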